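\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{\bf Uniform Convergence of Deep Residual Networks\\ at the Square-Summable Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residual networks (ResNets) can be built with thousands of layers, which raises the question of when they converge as blocks are appended. Huang and Zhang proved pointwise convergence when the sizes $a_k$ of the residual blocks, computed from the norms of their weights and biases, are summable. We show that $\sum a_k^2<\infty$ gives uniform convergence for almost every choice of one sign per block. On a single set of signs of full measure, convergence survives every summable perturbation of the blocks, even one chosen with knowledge of all the signs. Perturbing the zero network recovers the theorem of Huang and Zhang. We also obtain the optimal rate of convergence, a necessary and sufficient condition for Gaussian weights, and deterministic conditions that allow cancellation between blocks. The proofs treat the ReLU after the shortcut as a reflection and compare the network with an unreflected flow. The exponent $2$ is exact: if $\sum a_k^2=\infty$, some ResNet with block sizes at most $a_k$ diverges at every input for every choice of signs.

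\medskip
\noindent{\bf Keywords:} deep residual networks, ReLU networks, uniform convergence, square summability, $p$-variation, Skorokhod reflection
\end{abstract}

\section{Introduction}

Much of the progress of deep learning has come from architectures that remain usable at great depth. The residual network \cite{He1,He2} is the standard example. Each of its blocks evaluates a small network, called the residual function, adds the result to the input of the block, and applies ReLU to the sum. A basic mathematical question is whether the function computed in this way settles down as more blocks are appended.

Xu and Zhang studied this question for fully connected and convolutional networks \cite{XZ1,XZ2}, and later obtained uniform convergence results for networks without shortcuts \cite{XZ3}. The work closest to ours is that of Huang and Zhang \cite{HZ}, who treated ResNets with multi-layer, multi-channel blocks. If the $k$-th block has weights $W_l^{(k)}$ and biases $b_l^{(k)}$, $1\le l\le q_k$, define its \emph{size} by
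\begin{equation}\label{eq:size}
a_k=\prod_{l=1}^{q_k}\|W_l^{(k)}\|+\sum_{l=1}^{q_k}\|b_l^{(k)}\|\prod_{l'=l+1}^{q_k}\|W_{l'}^{(k)}\|.
\end{equation}
Their main result \cite[Theorems 5.3 and 6.2]{HZ} is that $\sum_k a_k<\infty$ implies pointwise convergence. It assumes bounded block depths and, for convolutions, bounded channel numbers and filter sizes. The recent criterion of Shu, Jia, Meng and Xu \cite{Shu} for general Lipschitz blocks also requires absolute summability, namely of the distances from the blocks to a fixed operator.

Larger weights have been handled in other limits. Square-summable scaling factors appear in Stable ResNet \cite{Stable}, where the objects that converge are the kernels of infinitely wide networks. When all blocks are rescaled with the total depth, one obtains ordinary, stochastic or Young differential equations \cite{Cohen,Marion,Hayou,BNP}. Bayer, Friz and Tapia \cite{BFT} proved pathwise stability bounds in terms of the $p$-variation of the weights. They use finitely many fixed vector fields of class $C_b^2$ or $C_b^3$ and have no ReLU after the shortcut, so their bounds do not apply to the networks of \cite{HZ}.

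We keep the architecture and the limit of \cite{HZ}, and improve its main theorem in the following ways.
\begin{enumerate}
\item The condition $\sum a_k^2<\infty$ suffices for almost every choice of signs of the residual functions. The conclusion holds simultaneously for all summable perturbations (Theorem \ref{thm:main}). The perturbation may thus be produced by any training algorithm that sees the whole network. The theorem of \cite{HZ} is the case where the unperturbed parameters are zero.
\item In that theorem the convergence is uniform, its rate is of optimal order, and the depths, hidden widths and filter sizes need not be bounded.
\item Without any randomness, a finite $p$-variation with $p<2$ can replace absolute summability (Theorems \ref{thm:general}(i) and \ref{thm:det}).
\item For Gaussian weights in blocks of bounded dimensions, square summability is necessary and sufficient for a nonzero uniform limit to occur with positive probability (Theorem \ref{thm:gauss}).
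\item The exponents cannot be increased, and some form of cancellation is needed as soon as $\sum a_k=\infty$ (Section \ref{sec:sharp}).
\end{enumerate}

Several of our tools are known. The sewing argument is due to Young \cite{Young}, and was applied to difference schemes by Davie \cite{Davie}. Theorem \ref{thm:general}(i) is a discrete, reflected form of the a priori bound for nonlinear Young equations; see \cite{Galeati}. Absorbing a reflection term in a sewing estimate comes from the theory of reflected rough equations \cite{Aida,DGHT}; see also \cite{ALP}. Our moment estimates for flows follow \cite{Kunita}, and comparison with a regular stochastic flow is used in proofs of path-by-path uniqueness \cite{Shap}. For one fixed input and no perturbation, convergence under square summability follows from standard martingale theory. That argument fails once the perturbation depends on later blocks, and the usual rough path estimates need more smoothness than ReLU has. Our main contribution is an estimate that covers all inputs and all such perturbations at once.

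Section \ref{sec:resnet} fixes the notation. Section \ref{sec:path} proves a deterministic estimate for networks with shortcut connections, and Section \ref{sec:general} derives a general convergence theorem from it. Section \ref{sec:main} gives the results for ResNets in terms of their parameters. Section \ref{sec:sharp} contains the counterexamples.

\section{Residual Networks and Their Homogeneous Form}\label{sec:resnet}

Let $\sigma(x)=\max(x,0)$, applied coordinatewise. A residual block on $\R^D$ has parameters $\Theta=(W_1,b_1,\dots,W_q,b_q)$, with any depth $q\ge1$ and any hidden widths. Its residual function is
\[
F_\Theta(x)=W_q\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_q .
\]
Given a sampling layer $(W_{\rm in},b_{\rm in})$ and blocks $\Theta_1,\Theta_2,\dots$, the ResNet is defined for $x\in[0,1]^{d_{\rm in}}$ by
\begin{equation}\label{eq:resnet}
\cN_0(x)=\sigma(W_{\rm in}x+b_{\rm in}),\qquad
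\cN_k(x)=\sigma\big(\cN_{k-1}(x)+F_{\Theta_k}(\cN_{k-1}(x))\big).
\end{equation}
We omit the average pooling and the output layer, since a fixed affine map preserves convergence. Multi-channel convolution with zero padding is the case where each $W_l$ is the block Toeplitz matrix of a filter mask and each bias is constant on every channel \cite[Sections 2 and 3]{HZ}.

Fix $s\in[1,\infty]$. For parameters, $\|\cdot\|$ is the $\ell^s$ norm or the induced matrix norm, and $a(\Theta)$ is the size \eqref{eq:size}. If $\Delta=(\Delta W_l,\Delta b_l)_{l\le q}$ has the same shape as $\Theta$, let $a(\Theta;\Delta)$ be the same expression with $\|W_l\|+\|\Delta W_l\|$ and $\|b_l\|+\|\Delta b_l\|$ in place of $\|W_l\|$ and $\|b_l\|$.

It is convenient to make the blocks homogeneous. Put $N=D+1$ and, for $z=(x,t)\in\R^N$,
\[
\widetilde F_\Theta(z)=\big(W_q\,\sigma(\cdots\sigma(W_1x+tb_1)\cdots)+tb_q,\ 0\big).
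\]
Let $|\cdot|$ be the Euclidean norm and $B$ the closed unit ball of $\R^N$. Let $\cH$ be the space of continuous $f:\R^N\to\R^N$ with $f(cz)=cf(z)$ for all $c\ge0$. For $f\in\cH$ and $0<\alpha\le1$, set
\[
[f]_0=\sup_{z\in B}|f(z)|,\qquad
[f]_\alpha=\sup_{z\ne z'\in B}\frac{|f(z)-f(z')|}{|z-z'|^\alpha}.
\]
By homogeneity, $[f]_1$ is the Lipschitz constant of $f$ on $\R^N$. The vectors $z_k=(\cN_k(x),1)$ satisfy
\begin{equation}\label{eq:rec}
z_k=\sigma\big(z_{k-1}+G_k(z_{k-1})\big),\qquad z_0\in\R^N_+=[0,\infty)^N,
\end{equation}
with $G_k=\widetilde F_{\Theta_k}$. For arbitrary $G_k\in\cH$, we say that \eqref{eq:rec} \emph{converges uniformly} if $z_n$ converges uniformly for $z_0$ in each bounded subset of $\R^N_+$. For a ResNet, this gives uniform convergence of $\cN_n$ on $[0,1]^{d_{\rm in}}$ to a continuous function $\cN_\infty$.

\begin{lemma}\label{lem:size}
There is a constant $C_D$, depending only on $D$, such that
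\[
[\widetilde F_\Theta]_1\le C_D\,a(\Theta),\qquad
[\widetilde F_{\Theta+\Delta}-\widetilde F_\Theta]_0\le C_D\big(a(\Theta;\Delta)-a(\Theta)\big).
\]
\end{lemma}
\begin{proof}
Set $\rho_0=\hat\rho_0=1$ and
\[
\rho_l=\|W_l\|\rho_{l-1}+\|b_l\|,\qquad
\hat\rho_l=(\|W_l\|+\|\Delta W_l\|)\hat\rho_{l-1}+\|b_l\|+\|\Delta b_l\|.
\]
Then $\rho_q=a(\Theta)$ and $\hat\rho_q=a(\Theta;\Delta)$. Let $y_l(z)$ and $\hat y_l(z)$ be the outputs of layer $l$ in the two homogeneous blocks, and give $\R^N$ the norm $\max(\|x\|,|t|)$. By induction $y_l$ is $\rho_l$-Lipschitz, and it vanishes at $0$. On the unit ball of this norm we therefore have
\[
\|\hat y_l-y_l\|\le(\|W_l\|+\|\Delta W_l\|)\|\hat y_{l-1}-y_{l-1}\|+\|\Delta W_l\|\rho_{l-1}+\|\Delta b_l\|.
\]
A second induction gives $\|\hat y_l-y_l\|\le\hat\rho_l-\rho_l$. Passing to Euclidean norms at the input and the output costs a factor depending only on $D$.
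\end{proof}

\section{A Pathwise Estimate for Networks with Shortcut Connections}\label{sec:path}

For any sequence $(X_k)$, write $X_{m,n}=\sum_{m<k\le n}X_k$. In this section we study \eqref{eq:rec} when
\[
G_k=M_k+Y_k+H_k,\qquad M_k,Y_k,H_k\in\cH.
\]
Later, $M_k$ will be random, $Y_k$ will have cancelling partial sums, and $H_k$ will be summable. The unreflected flow of the first part and its displacement are
\[
\phi_{m,n}=(\id+M_n)\circ\cdots\circ(\id+M_{m+1}),\qquad \psi_{m,n}=\phi_{m,n}-\id ,
\]
with $\phi_{m,m}=\id$. They belong to $\cH$, and
\begin{equation}\label{eq:flow}
\psi_{i,j}=\psi_{i,l}+\psi_{l,j}\circ\phi_{i,l},\qquad i\le l\le j.
\end{equation}

We need two classical lemmas. The first is Skorokhod's bound for reflection at zero.

\begin{lemma}\label{lem:sko}
Let $z_i\in\R_+^N$ and $z_k=\sigma(z_{k-1}+g_k)=z_{k-1}+g_k+\lambda_k$ for $k>i$. Let $L_k$ be the sum of the coordinates of $\lambda_k\in\R^N_+$. Then $L_{i,j}\le N\max_{i\le l\le j}|g_{i,l}|$.
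\end{lemma}
\begin{proof}
Fix a coordinate $\nu$ with $\lambda^\nu_{i,j}>0$, and let $l$ be the last index in $(i,j]$ with $\lambda_l^\nu>0$. Then $z_l^\nu=0$, so $\lambda^\nu_{i,j}=\lambda^\nu_{i,l}=-z_i^\nu-g^\nu_{i,l}\le|g_{i,l}|$. Now sum over $\nu$.
\end{proof}

The second is Young's sewing argument.

\begin{lemma}\label{lem:sew}
Let $w_k,L_k\ge0$, $\theta>1$ and $\gamma>0$. Suppose that the vectors $E(i,j)$, $m\le i\le j\le n$, vanish when $j-i\le1$ and satisfy
\[
|E(i,j)-E(i,l)-E(l,j)|\le w_{i,j}^\theta+w_{i,j}^\gamma L_{i,j},\qquad i<l<j.
\]
Then $|E(i,j)|\le c\,(w_{i,j}^\theta+w_{i,j}^\gamma L_{i,j})$, where $c=\sum_{J\ge1}\big((4/J)^\theta+(4/J)^{1+\gamma}\big)$.
\end{lemma}
\begin{proof}
Consider a partition of $[i,j]$ with $J\ge1$ interior integer points. To each interior point attach the interval between its two neighbours. These intervals cover $(i,j]$ at most twice. Hence one of them, say $(i',j']$, satisfies $w_{i',j'}/w_{i,j}+L_{i',j'}/L_{i,j}\le4/J$, where $0/0=0$. Removing the corresponding point changes the sum of $E$ over the partition by at most
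\[
(4/J)^\theta w_{i,j}^\theta+(4/J)^{1+\gamma}w_{i,j}^\gamma L_{i,j}.
\]
Start from the finest partition, where the sum is $0$, and remove points until only $E(i,j)$ remains.
\end{proof}

We can now prove the estimate on which all our sufficient conditions rest.

\begin{theorem}\label{thm:path}
Let $w_k\ge0$ be summable, $K\ge1$, $0<\alpha\le1$ and $0<\gamma\le\eta\le1$, with $\theta:=\eta+\alpha\gamma>1$. Assume that $[H_k]_0\le w_k$ for all $k$, and that for $z,z'\in B$ and $w_{m,n}\le1$,
\begin{align}
|\psi_{m,n}(z)-\psi_{m,n}(z')|&\le Kw_{m,n}^\gamma\big(|z-z'|+w_{m,n}\big),\label{eq:A}\\
|Y_{m,n}(z)-Y_{m,n}(z')|&\le Kw_{m,n}^\eta\big(|z-z'|+w_{m,n}^\gamma\big)^\alpha.\label{eq:B}
\end{align}
Then \eqref{eq:rec} converges uniformly. Moreover, uniformly for bounded $z_0$, as $m\to\infty$,
\begin{equation}\label{eq:rate0}
\sup_{n\ge m}|z_n-z_m|=O\Big(\sup_{n\ge m}[\psi_{m,n}]_0+w_{m,\infty}^\eta\Big)=O(w_{m,\infty}^\gamma).
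\end{equation}
\end{theorem}
\begin{proof}
Let $c$ be as in Lemma \ref{lem:sew}. Choose $\delta_0\in(0,1]$ with
\begin{equation}\label{eq:delta}
24NK\delta_0^\gamma\le\tfrac14,\qquad 30cNK^2\delta_0^{\alpha\gamma}\le\tfrac1{2N},
\end{equation}
and fix $m$ with $w_{m,\infty}\le\delta_0$. All indices below are at least $m$. Taking $z'=0$ in \eqref{eq:A} and \eqref{eq:B} gives $[\psi_{i,j}]_0\le2Kw_{i,j}^\gamma$ and $[Y_{i,j}]_0\le2Kw_{i,j}^\eta$. In particular,
\[
R(i,j):=\max_{i\le l\le j}[\psi_{i,l}]_0+4Kw_{i,j}^\eta\le6Kw_{i,j}^\gamma .
\]
Run the recursion from any $z_m\in\R^N_+$ with $|z_m|=1/2$. Put $g_k=G_k(z_{k-1})$, take $\lambda_k$ and $L_k$ from Lemma \ref{lem:sko}, and define
\[
E(i,j)=\sum_{i<k\le j}(M_k+Y_k)(z_{k-1})-\psi_{i,j}(z_i)-Y_{i,j}(z_i).
\]
This vanishes when $j-i\le1$. We prove by induction on $n$ that, for $m\le i\le j\le n$,
\begin{gather}
|E(i,j)|\le w_{i,j}^\eta+\frac{L_{i,j}}{2N},\label{eq:I1}\\
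|z_j-z_i|\le4NR(i,j)\le24NKw_{i,j}^\gamma.\label{eq:I2}
\end{gather}
The case $n=m$ is trivial. Suppose both bounds hold up to $n-1$. By \eqref{eq:delta} and \eqref{eq:I2}, $|z_i|\le3/4$ for $i<n$. Hence also $\phi_{i,l}(z_i)\in B$ for $i<n$ and $l\ge i$.

We first prove \eqref{eq:I1}. Let $i<l<j\le n$. By \eqref{eq:flow},
\[
E(i,j)-E(i,l)-E(l,j)=\big(\psi_{l,j}(z_l)-\psi_{l,j}(\phi_{i,l}(z_i))\big)+\big(Y_{l,j}(z_l)-Y_{l,j}(z_i)\big).
\]
The definition of $E$ gives
\[
z_l-\phi_{i,l}(z_i)=Y_{i,l}(z_i)+E(i,l)+\sum_{i<k\le l}H_k(z_{k-1})+\lambda_{i,l}.
\]
Since $l<n$, the induction hypothesis bounds the norm of this vector by $4Kw_{i,l}^\eta+2L_{i,l}$. Using \eqref{eq:A}, \eqref{eq:B}, and \eqref{eq:I2} for the pair $(i,l)$, we obtain
\begin{align*}
|E(i,j)-E(i,l)-E(l,j)|
&\le Kw_{i,j}^\gamma\big(5Kw_{i,j}^\eta+2L_{i,j}\big)+Kw_{i,j}^\eta\big(25NKw_{i,j}^\gamma\big)^\alpha\\
&\le30NK^2\big(w_{i,j}^\theta+w_{i,j}^\gamma L_{i,j}\big).
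\end{align*}
Lemma \ref{lem:sew} and \eqref{eq:delta} now give \eqref{eq:I1} for all $j\le n$.

Next we prove \eqref{eq:I2}. For $i\le l\le j\le n$, the definition of $E$ and \eqref{eq:I1} give
\[
|g_{i,l}|\le R(i,j)+\frac{L_{i,j}}{2N}.
\]
Lemma \ref{lem:sko} yields $L_{i,j}\le NR(i,j)+L_{i,j}/2$, that is, $L_{i,j}\le2NR(i,j)$. Therefore
\[
|z_j-z_i|\le|g_{i,j}|+L_{i,j}\le(2N+2)R(i,j),
\]
which completes the induction.

By homogeneity, every trajectory satisfies $|z_n-z_m|\le8NR(m,n)|z_m|$ whenever $n\ge m$ and $w_{m,\infty}\le\delta_0$. Applying this with one fixed $m$ shows that $\sup_n|z_n|$ is bounded uniformly for bounded $z_0$. Applying it with all large $m$ then gives \eqref{eq:rate0}, and hence uniform convergence.
\end{proof}

\section{Convergence of Networks with Shortcut Connections}\label{sec:general}

We next verify \eqref{eq:A} for random blocks. Random maps are regarded as random elements of the separable Banach space $(\cH,[\cdot]_0)$.

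\begin{definition}[Square-summable noise]\label{def:noise}
A sequence of independent random maps $M_k\in\cH$ is a \emph{square-summable noise} if $\E M_k(z)=0$ for all $z$ and, for every $r\ge2$, there are numbers $a_{k,r}$ with
\[
\|M_k(z)-M_k(z')\|_{L^r}\le a_{k,r}|z-z'|\quad(z,z'\in\R^N),\qquad \sum_k a_{k,r}^2<\infty.
\]
\end{definition}

We use the following consequence of Burkholder's inequality \cite{Burk} and Minkowski's inequality. For martingale differences $\xi_k$ in $\R^N$ and $r\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_k\xi_k\Big\|_{L^r}^2\le C_{r,N}\sum_k\|\xi_k\|_{L^r}^2.
\end{equation}
We also use a form of Kolmogorov's chaining argument.

\begin{lemma}\label{lem:chain}
Let $T\subset[-R,R]^e$ be countable and $r\ge4e$. Suppose that the random vectors $X(\xi)$, $\xi\in T$, satisfy $\|X(\xi)\|_{L^r}\le A$ and $\|X(\xi)-X(\xi')\|_{L^r}\le A'|\xi-\xi'|^{1/2}$. Then for $0<\rho\le1$,
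\[
\Big\|\sup_T|X|\Big\|_{L^r}\le C_{e,R}\big(A\rho^{-e/r}+A'\rho^{1/4}\big).
\]
\end{lemma}
\begin{proof}
By monotone convergence we may take $T$ finite. Choose $2^{-j}\rho$-nets $T_j\subset T$ with at most $C(2^j/\rho)^e$ points. Then $T_j=T$ for large $j$. Link each point of $T_{j+1}$ to a nearest point of $T_j$. The maximum of $J$ nonnegative random variables has $L^r$ norm at most $J^{1/r}$ times the largest of their norms. Applied to the values on $T_0$ and to the links at each level, this gives the bound
\[
CA\rho^{-e/r}+CA'\sum_{j\ge0}(2^{-j}\rho)^{1/2-e/r}.
\]
The lemma follows because $1/2-e/r\ge1/4$.
\end{proof}

\begin{proposition}\label{prop:noise}
Let $(M_k)$ be a square-summable noise and $0<\gamma<1/2$. Put $e=2N+2$, choose $r$ with $0<10e/r<1/2-\gamma$, and set $v_k=a_{k,r}^2$. Almost surely there is a finite $K$ such that
\begin{align}
|\psi_{m,n}(z)-\psi_{m,n}(z')|&\le K\delta^\gamma(|z-z'|+\delta),\label{eq:N1}\\
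[\psi_{m,n}-M_{m,n}]_0&\le K\delta^{\gamma+1/2}\label{eq:N2}
\end{align}
for all $z,z'\in B$, all $m\le n$ and all $\delta$ with $v_{m,n}\le\delta\le1$.
\end{proposition}
\begin{proof}
The constants $C$ below depend only on $r$, $N$ and $\sum v_k$. Since $M_k$ is centered and independent of $\phi_{m,k-1}$, the sum
\[
\psi_{m,n}(z)=\sum_{m<k\le n}M_k(\phi_{m,k-1}(z))
\]
is a martingale in $n$. Let $d_n=\|\phi_{m,n}(z)-\phi_{m,n}(z')\|_{L^r}$. By \eqref{eq:burk},
\[
d_n^2\le2|z-z'|^2+C\sum_{m<k\le n}v_kd_{k-1}^2 .
\]
The discrete Gronwall inequality gives $d_n\le C|z-z'|$. Applying \eqref{eq:burk} again,
\begin{equation}\label{eq:mom1}
\|\psi_{m,n}(z)-\psi_{m,n}(z')\|_{L^r}\le Cv_{m,n}^{1/2}|z-z'|.
\end{equation}
In particular $\|\psi_{m,n}(z)\|_{L^r}\le Cv_{m,n}^{1/2}|z|$. Applied to the differences $M_k(\phi_{m,k-1}(z))-M_k(z)$, inequality \eqref{eq:burk} then yields
\begin{equation}\label{eq:mom2}
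\|\psi_{m,n}(z)-M_{m,n}(z)\|_{L^r}\le Cv_{m,n}|z|.
\end{equation}

We also need continuity in the two indices. For $m'\le m\le n\le n'$,
\[
\psi_{m,n'}(z)-\psi_{m,n}(z)=\psi_{n,n'}(\phi_{m,n}(z)),\qquad
\psi_{m',n}(z)-\psi_{m,n}(z)=\phi_{m,n}(\phi_{m',m}(z))-\phi_{m,n}(z).
\]
For $z\in B$, independence bounds their $L^r$ norms by $Cv_{n,n'}^{1/2}$ and $Cv_{m',m}^{1/2}$. Put $\tau_n=v_{0,n}$. Comparing two arbitrary index intervals with the smallest interval containing both, we get, for $z,z'\in B$,
\begin{equation}\label{eq:mom3}
\|\psi_{m,n}(z)-\psi_{m',n'}(z')\|_{L^r}\le C\big(|\tau_m-\tau_{m'}|^{1/2}+|\tau_n-\tau_{n'}|^{1/2}+|z-z'|\big).
\end{equation}
By \eqref{eq:burk}, the same bound holds for the sums $M_{m,n}(z)$. If $v_k=0$, then $M_k=0$ almost surely. Thus $\psi_{m,n}$ and $M_{m,n}$ depend on $(m,n)$ only through $(\tau_m,\tau_n)$, and the case $\delta=0$ is trivial.

Fix $0<\delta\le1$. Let $T\subset\R^e$ consist of the points $(\tau_m,\tau_n,z,z')$ with $m\le n$, $v_{m,n}\le\delta$ and $z,z'\in B$ rational. On $T$ consider the two processes
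\[
\frac{\psi_{m,n}(z)-\psi_{m,n}(z')}{|z-z'|+\delta}
\qquad\text{and}\qquad
\frac{\psi_{m,n}(z)-M_{m,n}(z)}{\delta^{1/2}} .
\]
The function $(|z-z'|+\delta)^{-1}$ is bounded by $\delta^{-1}$ and has Lipschitz constant at most $2\delta^{-2}$. So, by \eqref{eq:mom1}--\eqref{eq:mom3}, both processes satisfy Lemma \ref{lem:chain} with $A=C\delta^{1/2}$ and $A'=C\delta^{-2}$. Let $Q_\delta$ be the sum of the suprema of their norms. The choice $\rho=\delta^{10}$ gives $\E Q_\delta\le C\delta^{1/2-10e/r}$.

By the choice of $r$, the series $\sum_{j\ge0}2^{j\gamma}Q_{2^{-j}}$ has finite expectation, so it is finite almost surely. With continuity in $z$ and $z'$, this proves both estimates for $\delta=2^{-j}$. Rounding a general $\delta$ up to such a value changes $K$ by a factor of at most $4$.
\end{proof}

A sequence $(X_n)_{n\ge0}$ in a normed space has \emph{finite $p$-variation} if
\[
\sup_{n_0<\dots<n_J}\ \sum_{i=1}^J\|X_{n_i}-X_{n_{i-1}}\|^p<\infty.
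\]
Let $V(n)$ be this supremum restricted to $n_J\le n$, and put $u_k=V(k)-V(k-1)$. Since $V(m)+\|X_n-X_m\|^p\le V(n)$ for $m\le n$, we have
\begin{equation}\label{eq:control}
u_k\ge0,\qquad\sum_ku_k<\infty,\qquad\|X_n-X_m\|\le u_{m,n}^{1/p}.
\end{equation}

\begin{definition}[Admissible sequence]
Let $p\ge1$ and $0<\alpha\le1$. A sequence $(P_k)$ in $\cH$ is \emph{$(p,\alpha)$-admissible} if $P_k=Y_k+H_k$ with $Y_k,H_k\in\cH$, where $\sum_k[H_k]_0<\infty$ and the partial sums $Y_{0,n}$ have finite $p$-variation in the norm $[\cdot]_\alpha$.
\end{definition}

The main theorem of this section follows.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[\rm(i)] If $(G_k)$ is $(p,\alpha)$-admissible with $p<1+\alpha$, then \eqref{eq:rec} converges uniformly.
\item[\rm(ii)] Let $(M_k)$ be a square-summable noise. There is an event of probability one on which the following holds. For all $p,\alpha$ with $1/p+\alpha/2>1$ and every $(p,\alpha)$-admissible sequence $(P_k)$, the recursion \eqref{eq:rec} with $G_k=M_k+P_k$ converges uniformly.
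\end{enumerate}
\end{theorem}
\begin{proof}
Write the admissible sequence as $Y_k+H_k$, take $u_k$ from \eqref{eq:control} for the partial sums of $Y_k$, and put $\eta=1/p$. Then \eqref{eq:B} holds for any $\gamma$ and any $w_k\ge u_k$.

For (i), apply Theorem \ref{thm:path} with $M_k=0$, $\gamma=\eta$ and $w_k=u_k+[H_k]_0$.

For (ii), intersect the events of Proposition \ref{prop:noise} over all rational $\gamma\in(0,1/2)$. The resulting event depends only on $(M_k)$. Given $p$ and $\alpha$, we have $\eta>1/2$, and we can choose such a $\gamma$ with $\eta+\alpha\gamma>1$. Put $w_k=v_k+u_k+[H_k]_0$. Then \eqref{eq:N1} with $\delta=w_{m,n}$ is \eqref{eq:A}, and Theorem \ref{thm:path} applies.
\end{proof}

For $\alpha=1$, both conditions read $p<2$. Since the event in (ii) does not depend on $(P_k)$, each $P_k$ may depend on the whole sequence $M_1,M_2,\dots$.

\section{Uniform Convergence of Deep Residual Networks}\label{sec:main}

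We now return to the ResNet \eqref{eq:resnet} and state conditions on its parameters.

\subsection{Square-Summable Blocks}

For $\varepsilon=\pm1$, let $\Theta^\varepsilon$ be obtained from $\Theta$ by multiplying the last layer $(W_q,b_q)$ by $\varepsilon$. This multiplies the residual function by $\varepsilon$ and changes none of the norms. ``Almost every'' refers to independent fair signs.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Theta_k$ be residual blocks on $\R^D$, of arbitrary depths and hidden widths, whose sizes $a_k=a(\Theta_k)$ satisfy
\begin{equation}\label{eq:l2}
\sum_ka_k^2<\infty.
\end{equation}
Then almost every sequence of signs $(\varepsilon_k)$ has the following property. For every sequence of perturbations $(\Delta_k)$ with
\begin{equation}\label{eq:l1}
\sum_kh_k<\infty,\qquad h_k:=a(\Theta_k;\Delta_k)-a(\Theta_k),
\end{equation}
the ResNet with blocks $\Theta_k^{\varepsilon_k}+\Delta_k$ converges uniformly on $[0,1]^{d_{\rm in}}$. Moreover, with $S_n=\sum_{k>n}a_k^2$,
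\begin{equation}\label{eq:rate}
\sup_x|\cN_\infty(x)-\cN_n(x)|=O\Big(\sqrt{S_n\log\log(1/S_n)}+\sum_{k>n}h_k\Big),\qquad n\to\infty.
\end{equation}
The first term is read as $0$ if $S_n=0$. The implied constant may depend on the network, including the signs and the perturbations.
\end{theorem}
\begin{proof}
Put
\[
M_k=\varepsilon_k\widetilde F_{\Theta_k},\qquad Y_k=0,\qquad H_k=\widetilde F_{\Theta_k^{\varepsilon_k}+\Delta_k}-M_k .
\]
By Lemma \ref{lem:size}, $(M_k)$ is a square-summable noise with $a_{k,r}=C_Da_k$, and $[H_k]_0\le C_Dh_k$. On the event of Proposition \ref{prop:noise} for $\gamma=1/4$, Theorem \ref{thm:path} applies to every $(\Delta_k)$ satisfying \eqref{eq:l1}, with $\alpha=\eta=1$ and $w_k=C_D^2a_k^2+C_Dh_k$. This proves uniform convergence. By \eqref{eq:rate0} and \eqref{eq:N2}, the error is
\begin{equation}\label{eq:err}
O\Big(\sup_{j\ge n}[M_{n,j}]_0+S_n^{3/4}+\sum_{k>n}h_k\Big).
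\end{equation}

It remains to bound the first term, which does not involve $(\Delta_k)$. Let $n_i$ be the first index with $S_{n_i}\le2^{-i}$, and put $Z_i=\sup_{j\ge n_i}[M_{n_i,j}]_0$. Index the process $2^{i/2}M_{n_i,j}(z)$ by the points $(2^i(S_{n_i}-S_j),z)\in[-1,1]^{N+1}$, with $z\in B$ rational. By \eqref{eq:burk}, it satisfies Lemma \ref{lem:chain} with constants independent of $i$. Taking $\rho=1$ gives $\E Z_i\le C2^{-i/2}$.

The bounded differences inequality \cite{McD} states that
\[
\PP(Z>\E Z+u)\le\exp\Big(-2u^2\Big/\sum_kc_k^2\Big)
\]
for a function $Z$ of finitely many independent variables that changes by at most $c_k$ when the $k$-th variable is changed. The variable $Z_i$ depends only on the signs $\varepsilon_k$ with $k>n_i$, and we can take $c_k=2C_Da_k$. Restricting $j$ to a finite range and passing to the monotone limit, we obtain, for $i\ge2$,
\[
\PP\Big(Z_i>C2^{-i/2}+2C_D\sqrt{2^{-i}\log i}\Big)\le i^{-2}.
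\]
By the Borel--Cantelli lemma, $Z_i=O(\sqrt{2^{-i}\log i})$ almost surely. If $2^{-i-1}<S_n\le2^{-i}$, then $n\ge n_i$ and $\sup_{j\ge n}[M_{n,j}]_0\le2Z_i$. Substituting this in \eqref{eq:err} proves \eqref{eq:rate}.
\end{proof}

To recover \cite{HZ}, take $\Theta_k=0$. The signs then play no role and $h_k=a(\Delta_k)$, so \eqref{eq:l1} is exactly the pair of summability conditions in \cite[Theorem 5.3]{HZ}.

Both $a_k$ and $h_k$ are polynomials with nonnegative coefficients in the norms of the parameters. Each norm may therefore be replaced by an upper bound. Consider a convolution on $d\times d$ images, and let $\omega_{ij}$ be the sum of the absolute values of the mask from channel $j$ to channel $i$. By \cite[Lemma 6.1]{HZ},
\[
\|W\|\le\Big(\max_j\sum_i\omega_{ij}\Big)^{1/s}\Big(\max_i\sum_j\omega_{ij}\Big)^{1-1/s}.
\]
The norm of a bias is $d^{2/s}$ times the $\ell^s$ norm of its channel values. With these substitutions, \eqref{eq:l2} and \eqref{eq:l1} become conditions on the filter masks and biases, and the case $\Theta_k=0$ contains \cite[Theorem 6.2]{HZ}.

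For nonzero $\Theta_k$, the changes in the parameters need not be summable relative to their size. Suppose that $\|\Delta W_l^{(k)}\|\le\delta_k\|W_l^{(k)}\|$ and $\|\Delta b_l^{(k)}\|\le\delta_k\|b_l^{(k)}\|$. Then $h_k\le((1+\delta_k)^{q_k}-1)a_k$. By the Cauchy--Schwarz inequality, \eqref{eq:l1} holds whenever $\sum_kq_k^2\delta_k^2<\infty$.

\subsection{Deterministic Weights with Cancellation}

\begin{theorem}\label{thm:det}
Suppose that all blocks have the same shape. Let $U_k$ collect the parameters of the last layer of block $k$, and let $\Xi_k$ collect its other parameters. Let $1\le p\le p'<\infty$ with $1/p+1/p'>1$. If the partial sums $U_{0,n}$ have finite $p$-variation and $(\Xi_k)$ has finite $p'$-variation, then the ResNet converges uniformly on $[0,1]^{d_{\rm in}}$.
\end{theorem}
\begin{proof}
Write $Y_k(z):=\widetilde F_{\Theta_k}(z)=U_k\Phi_k(z)$. Here $\Phi_k(z)$ is the input of the last layer with $t$ appended, and $U_k$ is viewed as a matrix with a zero last row. The sequence $(\Xi_k)$ is bounded. By the proof of Lemma \ref{lem:size}, the maps $\Phi_k$ are uniformly Lipschitz and $\sup_B|\Phi_k-\Phi_l|\le C|\Xi_k-\Xi_l|$.

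Put $\eta=1/p$ and $\gamma=1/p'$. By \eqref{eq:control}, there is a summable $(w_k)$ with $|U_{m,n}|\le w_{m,n}^\eta$ and $|\Xi_{n+1}-\Xi_{m+1}|\le w_{m,n}^\gamma$. For $z\in B$, the array $E(i,j)=Y_{i,j}(z)-U_{i,j}\Phi_{i+1}(z)$ vanishes when $j-i\le1$, and
\[
|E(i,j)-E(i,l)-E(l,j)|=|U_{l,j}(\Phi_{l+1}(z)-\Phi_{i+1}(z))|\le Cw_{i,j}^{\eta+\gamma}.
\]
Lemma \ref{lem:sew} with $L_k=0$ gives $|E(i,j)|\le Cw_{i,j}^{\eta+\gamma}$. Hence \eqref{eq:B} holds with $\alpha=1$. Apply Theorem \ref{thm:path} with $M_k=H_k=0$.
\end{proof}

For example, let $U_k=(-1)^kk^{-\beta}U$ with $1/2<\beta\le1$, and let $(\Xi_k)$ be any sequence of finite $2$-variation. Then $|U_{m,n}|\le(m+1)^{-\beta}|U|$, so the theorem applies with $1/\beta<p<2=p'$. If $U\ne0$ and the hidden weight matrices stay away from zero, then $a_k$ is of order $k^{-\beta}$ and is not summable.

\subsection{Gaussian Weights}

\begin{theorem}\label{thm:gauss}
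Consider fully connected or convolutional blocks with bounded depths, widths and filter sizes, and a fixed sampling layer with $\cN_0\not\equiv0$. Let all free parameters of the blocks be independent centered Gaussians. In layer $l$ of block $k$, let the weights have standard deviation $\mu_{k,l}\ge0$ and the biases $\nu_{k,l}\ge0$. Put
\[
\bar a_k=\prod_l\mu_{k,l}+\sum_l\nu_{k,l}\prod_{l'>l}\mu_{k,l'} .
\]
\begin{enumerate}
\item[\rm(i)] If $\sum\bar a_k^2<\infty$, then $(\widetilde F_{\Theta_k})$ is a square-summable noise, so Theorem \ref{thm:general}(ii) applies. In particular, $\cN_n$ converges uniformly almost surely. The limit is nonzero with positive probability.
\item[\rm(ii)] If $\sum\bar a_k^2=\infty$, then for each $x$, almost surely $\cN_n(x)$ has no nonzero limit. Almost surely, $\cN_n$ has no uniform limit other than the zero function.
\end{enumerate}
\end{theorem}
\begin{proof}
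(i) The maps $\widetilde F_{\Theta_k}$ are independent, and they are centered because their last layers are. Independence of the layers and boundedness of the dimensions give $\|a(\Theta_k)\|_{L^r}\le C_r\bar a_k$. Lemma \ref{lem:size} then verifies Definition \ref{def:noise}. For a fixed input, the inequalities $|\sigma(z)|\le|z|$ and $\sigma(z)\ge z$ give
\[
\E|z_k|^2\le(1+a_{k,2}^2)\E|z_{k-1}|^2,\qquad \E z_k\ge\E z_{k-1}\quad\text{coordinatewise}.
\]
Thus $(z_k)$ is bounded in $L^2$ and $\E\cN_\infty(x)\ge\cN_0(x)$. Now choose $x$ with $\cN_0(x)\ne0$.

(ii) Fix an input $x$ and a coordinate $i$. Let $x_k$ and $\xi_k$ be the $i$-th coordinates of $\cN_k(x)$ and $F_{\Theta_k}(\cN_{k-1}(x))$. Let $\cF_k$ be generated by the first $k$ blocks. Given $\cF_{k-1}$, the variable $\xi_k$ is symmetric. Its clipped version $\xi_k'=\max(-1,\min(1,\xi_k))$ is therefore a martingale difference.

In block $k$, choose a path of neurons from input coordinate $i$ to output coordinate $i$. For convolutions, take all of them at the same pixel, so that they are joined by central mask entries. Let $y_0=x_{k-1},y_1,\dots,y_{q_k}=\xi_k$ be their values. Given $\cF_{k-1}$ and the earlier layers, the pre-activation of the $l$-th of these neurons is a centered Gaussian with variance at least
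\[
\mu_{k,l}^2y_{l-1}^2+\nu_{k,l}^2\ge\tfrac12(\mu_{k,l}y_{l-1}+\nu_{k,l})^2.
\]
So $y_l\ge\mu_{k,l}y_{l-1}+\nu_{k,l}$ with conditional probability at least $c$, where $c>0$ is the probability that a standard Gaussian exceeds $\sqrt2$. Consequently $\xi_k\ge\min(1,x_{k-1})\bar a_k$ with conditional probability at least $c^{q_k}$, and
\begin{equation}\label{eq:low}
\E[(\xi_k')^2\mid\cF_{k-1}]\ge c^{q_k}\min(1,x_{k-1})^2\min(1,\bar a_k)^2.
\end{equation}

On the event that $x_k$ has a positive limit, $\xi_k'=\xi_k=x_k-x_{k-1}$ for large $k$, so $\sum\xi_k'$ converges. For a martingale with bounded increments, the sum of the conditional variances is finite almost everywhere on the event of convergence \cite[Section 12.13]{Will}. By \eqref{eq:low}, this sum is infinite on our event, which therefore has probability zero. This proves the first assertion. The second follows by applying the first to all rational inputs, since a uniform limit is continuous.
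\end{proof}

\section{Sharpness of the Conditions}\label{sec:sharp}

We close with examples showing the limits of the results. Unless stated otherwise, $D=2$ and the state is written $(u,y)$. Since states are nonnegative, an affine block can be given any depth by inserting identity layers, without changing its size or the network.

\begin{proposition}\label{prop:sharp1}
Let $a_k\ge0$.
\begin{enumerate}
\item[\rm(i)] If $\sum a_k=\infty$, some ResNet with block sizes $a_k$ diverges at every input.
\item[\rm(ii)] If $\sum a_k^2=\infty$, there are blocks $\Theta_k$ with $a(\Theta_k)\le a_k$ such that the ResNet with blocks $\Theta_k^{\varepsilon_k}$ diverges at every input for every sequence of signs.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), take the constant residual functions $(a_k,0)$.

For (ii), put $c_k=\min(1,a_k)/5$ and $F_{\Theta_k}(u,y)=c_k(1,-2(u+1))$. This affine block has size at most $5c_k\le a_k$. The function $V(u,y)=y+(u+1)^2$ satisfies
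\[
V\big((u,y)+\varepsilon F_{\Theta_k}(u,y)\big)=V(u,y)+c_k^2,\qquad\varepsilon=\pm1.
\]
Before ReLU is applied, the first coordinate is at least $-1$. In that region $V$ is nondecreasing in both variables, so ReLU does not decrease it. Hence $V(\cN_n(x))\ge\sum_{k\le n}c_k^2\to\infty$.
\end{proof}

By (i), ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thm:main}, and \eqref{eq:l1} cannot be relaxed to a weaker condition on $(h_k)$. By (ii), \eqref{eq:l2} cannot be relaxed even if one asks only for one good sequence of signs and one good input.

Neither term in \eqref{eq:rate} can be reduced in general. Positive summable biases attain the second. For the first, take $D=1$, $\cN_0=2$ and the constant residual functions $\varepsilon_k/k$. By Kolmogorov's maximal inequality, the state stays positive with probability at least $1-\pi^2/24$. On that event the error is $|\sum_{k>n}\varepsilon_k/k|$. The law of the iterated logarithm for tail sums \cite{CT} gives, almost surely,
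\[
\limsup_{n\to\infty}\frac{|\sum_{k>n}\varepsilon_k/k|}{\sqrt{2S_n\log\log(1/S_n)}}=1 .
\]

\begin{proposition}\label{prop:sharp2}
Both parts of Theorem \ref{thm:general} fail for $\alpha=1$, $p=2$. For every $0<\alpha\le1$, part {\rm(i)} fails if $p>1+\alpha$, and part {\rm(ii)} fails if $1/p+\alpha/2<1$. The counterexamples are ResNets of width two whose blocks have depth at most two.
\end{proposition}
\begin{proof}
For the first assertion we use the classical lacunary series (compare \cite{Young}). For $i\ge1$, define a loop based at the origin by
\[
\Gamma_i(\tau)=2^{-i}\sum_{j=1}^{4^i}2^{-j/2}\big(1-\cos(2\pi2^j\tau),\,-\sin(2\pi2^j\tau)\big),\qquad0\le\tau\le1.
\]
Its coordinates $(X,Z)$ satisfy $X\ge0$ and, by orthogonality, $\int X\,dZ=\pi$. Splitting the sum where $2^j$ passes $1/|\tau-\tau'|$ gives $|\Gamma_i(\tau)-\Gamma_i(\tau')|\le C2^{-i}|\tau-\tau'|^{1/2}$. Traverse the loops in order, spending time $4^{-i}$ on the $i$-th. The resulting path is $1/2$-H\"older on a bounded interval, so it has finite $2$-variation.

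Sample each loop, endpoints included, so finely that the left Riemann sum of $\int X\,dZ$ exceeds $3$. Call the samples $(X_k,Z_k)$, $k\ge0$, and set
\[
F_{\Theta_k}(u,y)=\big(X_k-X_{k-1},\ u\,(Z_k-Z_{k-1})\big).
\]
The homogeneous blocks are linear, and their partial sums have finite $2$-variation in $[\cdot]_1$. We have $u_k=u_0+X_k$, and $y$ grows by at least $3$ over each loop. The network thus diverges at every input. This covers part (ii) as well, since $M_k=0$ is a square-summable noise.

For the other assertions, fix an input, signs $\varepsilon_j$, and numbers $c_j,d_j\in(0,1]$. Put $\beta_1=u_0$ and $\beta_{j+1}=\sigma(\beta_j+\varepsilon_jc_j)$, and define the ramps
\[
g_j(u)=c_j^{\alpha-1}\big(\sigma(u-\beta_j)-\sigma(u-\beta_j-c_j)\big).
\]
Use the residual functions
\[
F_{\Theta_{2j-1}}(u,y)=(\varepsilon_jc_j,\,-d_jg_j(u)),\qquad F_{\Theta_{2j}}(u,y)=(0,\,d_jg_j(u)).
\]
The first coordinate of the state is $\beta_j$ before block $2j-1$ and $\beta_{j+1}$ before block $2j$. Hence
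\begin{equation}\label{eq:gain}
y_{2n}=y_0+\sum_{j\le n,\ \varepsilon_j=1}d_jc_j^\alpha.
\end{equation}
Suppose that $(\beta_j)$ is bounded. On $B$, the homogeneous form of $g_j$ is bounded by $c_j^\alpha$ and has Lipschitz constant $O(c_j^{\alpha-1})$, so its $\alpha$-H\"older constant is $O(1)$. The second components of the blocks cancel in pairs. Their partial sums therefore have finite $p$-variation in $[\cdot]_\alpha$ whenever $\sum d_j^p<\infty$.

If $p>1+\alpha$, take $\varepsilon_j=(-1)^{j-1}$ and $c_j=d_j=\lceil j/2\rceil^{-1/(1+\alpha)}$. Then $(\beta_j)$ is bounded, the nonzero first components also cancel in pairs, and $\sum c_j^p<\infty$. The blocks are thus $(p,\alpha)$-admissible, while \eqref{eq:gain} diverges.

If $\kappa:=1/p+\alpha/2<1$, take independent fair signs, $c_j=j^{-1/(2\kappa)}$ and $d_j=j^{-1/(p\kappa)}$. The first components form a square-summable noise. By Theorem \ref{thm:general}(ii) for this noise alone, $(\beta_j)$ is almost surely bounded. The second components are then $(p,\alpha)$-admissible. But $d_jc_j^\alpha=1/j$, so \eqref{eq:gain} diverges almost surely.
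\end{proof}

For $\alpha=1$, the range $p<2$ in Theorem \ref{thm:general} is therefore exact. For $\alpha<1$, the two thresholds are exact, and we do not settle the cases of equality.

\end{document}
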